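# Optimal Moduli of Strong Convexity and Worst-Case Derivatives of Marginal Values in Two-Stage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage programs with complete recourse and a random right-hand side of dimension $s\ge2$. The expected recourse function is known to be strongly convex on an open convex set $V$ if the dual polytope has interior points and the density is at least $r$ within distance $\rho$ of $V$. We determine the best modulus that depends only on $s,r,\rho$, a lower bound $w$ for the thickness of the polytope and an upper bound $\Delta$ for its diameter. For recourse matrices with at most $s+k$ columns, $1\le k\le s$, the best such modulus is $rw\big(c\rho w/(\Delta\sqrt k)\big)^{s-1}$, where $c$ lies between two positive absolute constants. On a ball of fixed radius, every distribution with finite first moment admits recourse data with at most $2s$ columns, $\Delta=1$ and $w$ bounded away from zero for which the modulus is exponentially small in $s$. Under the density bound, the worst-case second-order derivative of the marginal value along contaminations is determined up to a factor $e^{O(s)}$.

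**Keywords.** Two-stage stochastic programs, modulus of strong convexity, marginal values, polytopes with few facets

**Mathematics Subject Classification:** 90C15, 90C31, 52A40

## 1 Introduction

Our object is the program

$$\min\{g(x)+Q_\mu(Ax):x\in C\},\tag{1.1}$$

$$Q_\mu(\chi)=\int_{\mathbb R^s}\tilde Q(z-\chi)\,\mu(dz),\qquad \tilde Q(t)=\min\{q^\top y:Wy=t,\ y\ge0\}.\tag{1.2}$$

Here $g:\mathbb R^m\to\mathbb R$ is convex, $C\subset\mathbb R^m$ is non-empty, closed and convex, and $\mu$ is a Borel probability measure. The matrices $A$ and $W$ have sizes $s\times m$ and $s\times\overline m$, with $s\ge2$ throughout. We use the following assumptions, labelled as in [6].

- **(A1)** $W(\mathbb R^{\overline m}_+)=\mathbb R^s$.
- **(A2)\*** The set $M_D=\{u:W^\top u\le q\}$ has interior points.
- **(A3)** $\int\|z\|\,\mu(dz)<\infty$.
- **(A4)\*** There are a non-empty open convex set $V$, numbers $r,\rho>0$ and a density $\Theta_\mu$ of $\mu$ with $\Theta_\mu(z)\ge r$ whenever $\operatorname{dist}(z,V)\le\rho$.

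Under (A1) and (A2)\*, $M_D$ is a full-dimensional polytope with at most $\overline m$ facets, and $\tilde Q$ is its support function. Every such polytope arises in this way.

Call $\kappa$ a *modulus* of $Q_\mu$ on $V$ if $Q_\mu-\kappa\|\cdot\|^2$ is convex on $V$. Schultz [12] proved that the four assumptions give a positive modulus. Dentcheva, Römisch and Schultz [6] use this property to obtain Lipschitz stability of optimal sets and second-order directional derivatives of the marginal value; see also [5], [10], [11], and [3] for risk-averse models. The quantitative content of these results depends on the size of $\kappa$.

The proof in [12] yields a modulus computed from the vertices and normal cones of $M_D$. Claus and Spürkel [4] derived improved constants, one through a quadratically constrained program and one in terms of the thickness of $M_D$. To our knowledge, neither the best constant in terms of thickness and diameter nor its dependence on $\overline m$ has been determined.

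We fix $0<w<\Delta$, put $\eta=w/\Delta$, and consider recourse data with

$$w\|t\|\le\tilde Q(t)+\tilde Q(-t)\le\Delta\|t\|\qquad(t\in\mathbb R^s).\tag{1.3}$$

Thus correcting a unit deviation and then its opposite costs between $w$ and $\Delta$. Geometrically, $M_D$ has thickness (minimal width) at least $w$ and diameter at most $\Delta$. Optimality below refers to bounds in terms of the stated parameters, which do not include $V$.

The paper proceeds as follows. Section 2 gives the exact optimal modulus and extremal bodies, and shows that no choice of $\mu$ removes the factor $\eta^s$. Section 3 treats matrices with at most $s+k$ columns, leaving a factor $e^{O(s)}$ undetermined. The two classes singled out in [6], matrices with $s+1$ columns and simple recourse, lie at the ends of the range $1\le k\le s$. Section 4 carries the bounds over to marginal values.

## 2 The Optimal Modulus

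Let $B$ be the Euclidean unit ball and $\omega_n$ its volume in dimension $n$. For a convex body $K\subset\mathbb R^s$, let $h_K$ be the support function and $b_K(\xi)=h_K(\xi)+h_K(-\xi)$. We write $\mathcal K(w,\Delta)$ for the class of bodies with $w\le b_K\le\Delta$ on the unit sphere $S$.

The distributional derivative $m_\xi=\partial_\xi^2h_K$ is a non-negative measure, and $m_\xi(\tau E)=\tau^{s-1}m_\xi(E)$ for $\tau>0$. In particular, it gives no mass to the origin or to $S$. Define

$$H_K(\xi)=m_\xi(B),\qquad \lambda(K)=\min_{e\in S}H_K(e).$$

The function $H_K$ is a quadratic form. The next lemma identifies it with an expression familiar from the study of mean width under linear maps (cf. [7]).

**Lemma 2.1** *Let $e\in S$, $t_y=\sqrt{1-\|y\|^2}$, and let $\sigma$ be the surface measure on $S$. Then*

$$H_K(e)=\int_{B\cap e^\perp}\big[\partial_eh_K(y+t_ye)-\partial_eh_K(y-t_ye)\big]\,dy,\tag{2.1}$$

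$$H_K(e)=\int_Sh_K(u)\big((s+1)\langle u,e\rangle^2-1\big)\,\sigma(du).\tag{2.2}$$

**Proof:** Formula (2.1) is Fubini's theorem along lines parallel to $e$. For (2.2), put $f(z)=\exp(-\|z\|^2/2)$ and $I_j=\int_0^\infty\tau^j\exp(-\tau^2/2)\,d\tau$, so that $I_{j+2}=(j+1)I_j$. By homogeneity,

$$\int f\,dm_e=(s-1)I_{s-2}H_K(e)=I_sH_K(e).$$

The left side also equals

$$\int h_K\,\partial_e^2f\,dz=\int_Sh_K(u)\big(I_{s+2}\langle u,e\rangle^2-I_s\big)\,\sigma(du).\qquad\square$$

By (2.2), $H_K$ is continuous in $K$ and is unchanged when $h_K$ is replaced by its even part $b_K/2$. Note also that (A4)\* forces $r\rho^s\omega_s<1$.

**Proposition 2.2** *Assume* (A1), (A2)\* *and let $K=M_D$.*

(a) *Under* (A3), (A4)\*, *the function $Q_\mu-\frac12r\rho^{s-1}H_K$ is convex on $V$. Hence $\frac12r\rho^{s-1}\lambda(K)$ is a modulus.*

(b) *Let $r\rho^s\omega_s<1$. For every small $\delta>0$ there is a measure satisfying* (A3), (A4)\* *with $V=\operatorname{int}\delta B$ such that $Q_\mu$ is $C^2$ on $V$ and*

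$$\langle\nabla^2Q_\mu(0)\xi,\xi\rangle=r(\rho+\delta)^{s-1}H_K(\xi).$$

**Proof:** Differentiating the convolution in (1.2) gives

$$(\partial_\xi^2Q_\mu)(E)=\int m_\xi(z-E)\,\mu(dz)\tag{2.3}$$

for Borel sets $E$. Under (A4)\*, this measure has the density $\chi\mapsto\int\Theta_\mu(\chi+u)\,m_\xi(du)$. On $V$ the density is at least $r\,m_\xi(\rho B)$, which proves (a).

For (b), take $r$ times Lebesgue measure on $(\rho+\delta)B$. Spread the remaining mass uniformly over a ball $B'$ such that $B'+\delta B$ lies in the normal cone to $K$ at a vertex. The second part contributes an affine function on $V$. The first has the second derivative $r\,m_\xi((\rho+\delta)B-\chi)$. This is continuous in $\chi$: the measure $m_\xi$ is a finite combination of $(s-1)$-dimensional Lebesgue measures on flat cones, so it vanishes on all spheres. $\square$

The following example shows how much $\lambda$ can differ between similar recourse problems.

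**Example 2.3** Let $P\subset\mathbb R^{s-1}$ be a polytope with $0\in\operatorname{int}P$ and polar $P^\circ$. The pyramid $K$ with base $P\times\{0\}$ and apex $\tau e_s$, $\tau>0$, has $h_K(y,t)=\max\{h_P(y),\tau t\}$. For $e=e_s$, the integrand in (2.1) is at most $\tau$ and vanishes where $h_P(y)>\tau$. Therefore

$$\lambda(K)\le\tau^s\operatorname{vol}P^\circ.\tag{2.4}$$

For $P=[-1,1]^{s-1}$ and $\tau=1$, the pyramid is given by the $2s-1$ inequalities $u_s\ge0$, $u_s\pm u_i\le1$, and $\lambda(K)\le2^{s-1}/(s-1)!$. Simple recourse with unit costs has comparable thickness and diameter, but $\lambda=2\omega_{s-1}$. For $s=21$ the two values differ by a factor above $10^{11}$.

To state the exact result, let $\gamma=\arccos\eta$. For $0\le\alpha\le\pi/2-\gamma$ put

$$J(\alpha)=\eta\int_0^\alpha\sin^s\theta\,d\theta+\sin\gamma\,\sin^s\alpha+\int_{\alpha+\gamma}^{\pi/2}\sin^s\theta\,d\theta,\qquad \Phi_s(\eta)=\min_\alpha J(\alpha).$$

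**Theorem 2.4** *We have*

$$\min\{\lambda(K):K\in\mathcal K(w,\Delta)\}=\omega_{s-1}\Delta\,\Phi_s(\eta).$$

*The minimizer $\alpha$ of $J$ is determined by*

$$\frac{\sin(\alpha+\gamma)}{\sin\alpha}=\max\{\zeta_*,1/\eta\},\tag{2.5}$$

*where $\zeta_*$ is the root in $(1,\infty)$ of $\zeta^s-s\zeta+(s-1)\eta=0$. For this $\alpha$ and any $e\in S$, the body $\frac\Delta2K_\alpha$ is extremal, where*

$$K_\alpha=\operatorname{conv}\big(\eta B\cup\{z\in B:|\langle z,e\rangle|\le\cos(\alpha+\gamma)\}\big).$$

**Proof:** By scaling we may take $\Delta=2$. Fix $K\in\mathcal K(w,2)$ and $e\in S$. Average $h_K$ over the group of orthogonal maps that send $e$ to $\pm e$. This group contains $-I$, so the average $h$ is a support function with $\eta\le h\le1$ on $S$. Averaging preserves (2.2).

Take a unit vector $f\perp e$ and put $p(\theta)=h(\cos\theta\,e+\sin\theta\,f)$. Then

$$H_K(e)=2\omega_{s-1}\int_0^{\pi/2}p\,\ell\,d\theta,$$

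where

$$\ell(\theta)=(s-1)\sin^{s-2}\theta\,\big((s+1)\cos^2\theta-1\big)=(\sin^s\theta)''+\sin^s\theta.$$

Let $\theta_0=\arccos(s+1)^{-1/2}$. The kernel $\ell$ is non-negative up to $\theta_0$ and non-positive afterwards. All integrals against $\ell$ below are over $[0,\pi/2]$.

For $-\gamma<\alpha\le\pi/2-\gamma$ define

$$p_\alpha(\theta)=\begin{cases}\eta,&\theta\le\alpha,\\ \cos(\alpha+\gamma-\theta),&\alpha\le\theta\le\alpha+\gamma,\\ 1,&\theta\ge\alpha+\gamma.\end{cases}$$

For $\alpha\ge0$ this is the profile of $h_{K_\alpha}$. The measure $p_\alpha''+p_\alpha$ has densities $\eta,0,1$ on the three pieces and an atom of mass $\sin\gamma$ at $\alpha$. We integrate by parts twice. The boundary terms vanish because $s\ge2$ and $p_\alpha'(\pi/2)=0$. Hence

$$\int p_\alpha\ell=J(\alpha)\quad(\alpha\ge0),\qquad \int p_\alpha\ell=\int_{\alpha+\gamma}^{\pi/2}\sin^s\theta\,d\theta\ge J(0)\quad(\alpha<0).\tag{2.6}$$

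Write $p(\theta_0)=\cos\beta$ with $0\le\beta\le\gamma$. There are two cases.

*Case 1: $\theta_0+\beta\le\pi/2$.* For $z\in B$, the function $\theta\mapsto\arccos\langle z,\cos\theta\,e+\sin\theta\,f\rangle$ is 1-Lipschitz. Indeed, it becomes a spherical distance when $z$ is lifted to a unit vector in $\mathbb R^{s+1}$. As a minimum of such functions, $\arccos p$ is 1-Lipschitz, and it takes values in $[0,\gamma]$.

With $\alpha=\theta_0+\beta-\gamma$, it follows that $p\ge p_\alpha$ on $[0,\theta_0]$ and $p\le p_\alpha$ on $[\theta_0,\pi/2]$. Thus $\int p\ell\ge\int p_\alpha\ell\ge\Phi_s(\eta)$.

*Case 2: $\theta_0+\beta>\pi/2$.* Now $a=p(\theta_0)/\sin\theta_0<1$. Since $\tau\mapsto h(\tau e+f)$ is even and convex, $p(\theta)/\sin\theta$ is non-increasing. Consequently $p-\max\{\eta,a\sin\theta\}$ is non-negative before $\theta_0$ and non-positive after it.

The function $\ell\sin\theta$ has the antiderivative $(s-1)\cos\theta\sin^s\theta$, so its integral is zero. We obtain

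$$\int p\ell\ge\int(\eta-a\sin\theta)_+\ell\ge\int(\eta-\sin\theta)_+\ell=\int p_{\pi/2-\gamma}\,\ell\ge\Phi_s(\eta).$$

The second inequality holds because $a\sin\theta_0\ge\eta$, so that both positive parts vanish beyond $\theta_0$.

This proves the lower bound. Since $\eta B\subset K_\alpha\subset B$, (2.6) shows that it is attained.

Finally, put $\zeta=\sin(\alpha+\gamma)/\sin\alpha=\eta+\sin\gamma\cot\alpha$. Differentiation gives

$$J'(\alpha)=\sin^s\alpha\,\big[s\zeta-(s-1)\eta-\zeta^s\big].$$

As $\alpha$ increases, $\zeta$ decreases from $\infty$ to $1/\eta$. The bracket is positive at $\zeta=1$ and strictly decreases to $-\infty$ on $[1,\infty)$. This yields (2.5). $\square$

**Conclusion 2.5** *Under* (A1), (A2)\*, (A3), (A4)\* *and* (1.3), *the number*

$$\kappa^*=\tfrac12\,r\rho^{s-1}\omega_{s-1}\Delta\,\Phi_s(w/\Delta)$$

*is a modulus of $Q_\mu$ on $V$. Whenever $r\rho^s\omega_s<1$, no larger number is a modulus for all instances with these values of $s,r,\rho,w,\Delta$.*

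**Proof:** By Proposition 2.2 and Theorem 2.4, it remains to approximate $K_\alpha$ by polytopes lying between $\eta B$ and $B$. This is possible because $(1-\varepsilon)K_\alpha+\varepsilon\frac{1+\eta}2B$ lies strictly between the two balls. $\square$

**Remark 2.6** The extremal body changes shape at the unique root $\eta_s\in(0,1)$ of

$$s\eta^{s-1}-(s-1)\eta^{s+1}=1.$$

One has $\eta_2=(\sqrt5-1)/2$, $\eta_3=1/\sqrt2$, and always $\eta_s>1/2$. For $\eta>\eta_s$ the body has a spherical belt. For $\eta\le\eta_s$ it is the convex hull of a ball and an equatorial disc, and

$$\Phi_s(\eta)=\eta^s\sqrt{1-\eta^2}+\eta\int_0^{\arcsin\eta}\sin^s\theta\,d\theta.$$

Since $\sin^s\theta\le\eta^{s-1}\sin\theta$ in this integral, the right side lies between $\eta^s\sqrt{1-\eta^2}$ and $\eta^s$. It equals $J(\pi/2-\gamma)$ for every $\eta$, so $\Phi_s(\eta)\le\eta^s$ always.

The measures in Proposition 2.2(b) are special, and the set $V$ there is small. The factor $\eta^s$ is due to neither feature.

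**Theorem 2.7** *Assume* (A1), (A2)\*. *Let $\mu$ be any measure satisfying* (A3), *and let the open convex set $V$ contain an open ball of radius $R$. There is an orthogonal matrix $U$ such that, for the recourse data $(UW,q)$, every modulus of $Q_\mu$ on $V$ satisfies*

$$\kappa\le\frac{\lambda(M_D)}{2\omega_sR}.$$

*In particular, for some recourse data satisfying* (1.3), *every modulus is at most $\sqrt s\,\Delta\eta^s/(2R)$.*

**Proof:** We may centre the ball at $0$. Put $K=M_D$ and choose $e\in S$ with $H_K(e)=\lambda(K)$. The data $(UW,q)$ have the dual polytope $UK$, and $\partial_{Ue}^2h_{UK}$ is the image of $m_e$ under $U$. By (2.3), each modulus for these data satisfies

$$2\kappa\,\omega_sR^s\le\int m_e\big(U^{-1}(z+RB)\big)\,\mu(dz).\tag{2.7}$$

Let $\bar m$ be the average of the images of $m_e$ over all orthogonal $U$. It is rotation invariant and homogeneous of degree $s-1$, so its density is a multiple of $1/\|u\|$. This density decreases radially, whence

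$$\bar m(z+RB)\le\bar m(RB)=R^{s-1}\lambda(K).$$

The right side of (2.7) is therefore at most $R^{s-1}\lambda(K)$ for some $U$. The last assertion follows by using the polytopes from Conclusion 2.5, since $\Phi_s(\eta)\le\eta^s$ and $\omega_{s-1}<\sqrt s\,\omega_s$. $\square$

## 3 Recourse Matrices with Few Columns

Close approximations of $K_\alpha$ need many facets, so a bound on $\overline m$ may improve the modulus. Let $\mathcal K_{\overline m}(w,\Delta)$ consist of the polytopes in $\mathcal K(w,\Delta)$ with at most $\overline m$ facets, where $\overline m\ge s+1$. Put

$$k=\min\{\overline m-s,\ s\}.$$

The symbols $c_0,c_1,\dots$ denote positive absolute constants.

**Theorem 3.1** (a) *Every $K\in\mathcal K_{\overline m}(w,\Delta)$ satisfies*

$$H_K(\xi)\ge\frac{b_K(\xi)^2}{w}\Big(\frac{\eta}{800\sqrt k}\Big)^{s-1}\quad(\xi\in\mathbb R^s),\qquad\text{hence}\qquad \lambda(K)\ge w\Big(\frac{\eta}{800\sqrt k}\Big)^{s-1}.$$

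(b) *The class $\mathcal K_{\overline m}(w,\Delta)$ is non-empty if $\eta\le c_0\sqrt{k/s}$. Whenever it is non-empty, it contains a polytope with*

$$\lambda(K)\le w\Big(\frac{c_1\eta}{\sqrt k}\Big)^{s-1}.$$

By Proposition 2.2, multiplying the two bounds for $\lambda$ by $\frac12r\rho^{s-1}$ encloses the optimal modulus for matrices with at most $\overline m$ columns.

Part (a) rests on a volume estimate. Estimates for bodies with few faces are classical (cf. [1]), and Tikhomirov [14] found the related sharp order $s/\sqrt k$ for the distance between a ball and a polytope with $s+k$ vertices. Here we must control a whole sequence of singular values. We do so by rounding with basic solutions, a device used for instance in [2]. We also use Vaaler's theorem [15]: the section of $[-\frac12,\frac12]^N$ by any $d$-dimensional linear subspace has $d$-dimensional volume at least $1$.

**Lemma 3.2** *Let $s\ge3$, $K\in\mathcal K_{\overline m}(w,\Delta)$ and $\Omega=\{y:b_K(y)\le1\}$. For every subspace $Y$ of dimension $s-2$,*

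$$\operatorname{vol}_{s-2}(\Omega\cap Y)\ge\big(200\,\Delta\sqrt k\big)^{-(s-2)}.$$

**Proof:** If $\overline m>2s$, it suffices to note that $\Omega\supset B/\Delta$, so that $\Omega\cap Y$ contains a cube of side $2/(\Delta\sqrt s)$.

Otherwise, describe $K$ by $N=s+k\le2s$ facet inequalities, with repetitions if necessary. Move the origin to the point of $K$ that maximizes the product of the slacks, and scale the slacks there to $1$. Then $K=\{u:\mathbf1+Gu\ge0\}$ with $G$ injective, and optimality gives $G^\top\mathbf1=0$. Put

$$L=G\mathbb R^s,\qquad T=G^{-1}:L\to\mathbb R^s,\qquad Z=(\mathbf1+L)\cap\mathbb R^N_+.$$

The subspace $L$ has codimension $k$. For $z,z'\in Z$ we have $\|z\|_1=N$ and $\|T(z-z')\|\le\Delta$. We claim that the singular values $\sigma_1\ge\dots\ge\sigma_s$ of $T$ satisfy

$$\sigma_i\le12\,\Delta\sqrt{sk}\;i^{-3/2}.\tag{3.1}$$

Every $d$-dimensional subspace of $\mathbb R^N$ contains a vector with $\|x\|_\infty=1$ and $\|x\|\ge\sqrt d$, namely a vertex of its intersection with $[-1,1]^N$. Applying this to spans of singular vectors gives the following fact.

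$(\ast)$ If $\|Tx\|\le a\|x\|_\infty$ on a subspace $L'\subset L$, then the $d$-th singular value of $T|_{L'}$ is at most $a/\sqrt d$.

For $x\in L$ with $\|x\|_\infty\le1$, both $\mathbf1\pm x$ belong to $Z$. Thus $(\ast)$ gives $\sigma_i\le\Delta/(2\sqrt i)$. This proves (3.1) for $i<4k$, since then $i\le2\sqrt{sk}$.

Now let $i\ge4k$ and $n=\lfloor i/(4k)\rfloor$. Consider the polytope

$$\Big\{(z^1,\dots,z^n)\in Z^n:\ \sum_jz^j=n\mathbf1\Big\}.$$

It contains $(\mathbf1,\dots,\mathbf1)$. It is defined by non-negativity and $N+k(n-1)$ equations, because the condition $z^n\in\mathbf1+L$ follows from the others. A vertex therefore has at most $N+k(n-1)$ non-zero entries.

Fix a vertex. Each of the $N$ coordinates is non-zero in some $z^j$. Hence the disjoint sets $I_j=\{l:z^j_l=n\}$ contain at least $N-k(n-1)$ indices in total.

Let $L_j$ consist of the vectors in $L$ supported on $I_j$, so that $\dim L_j\ge|I_j|-k$. If $x\in L_j$ and $\|x\|_\infty\le1$, then $z^j\pm nx\in Z$, and so $\|Tx\|\le\Delta/(2n)$. By $(\ast)$ with $d=k$, there is a subspace $F_j\subset L_j$, possibly trivial, with

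$$\dim F_j\ge|I_j|-2k,\qquad \|T|_{F_j}\|\le\frac{\Delta}{2n\sqrt k}.$$

The $F_j$ are mutually orthogonal. Their sum $F$ has dimension at least $s-3kn$, and the squared Frobenius norm of $T|_F$ is at most $s\Delta^2/(4n^2k)$. The span of the first $4kn$ right singular vectors of $T$ meets $F$ in dimension at least $kn$. Therefore

$$kn\,\sigma_{4kn}^2\le\frac{s\Delta^2}{4n^2k}.$$

Since $\sigma_i\le\sigma_{4kn}$ and $n\ge i/(8k)$, (3.1) follows.

The inequality $d!\ge((d+1)/\mathrm e)^d$ and $s-1\ge2s/3$ now give

$$(\sigma_1\cdots\sigma_{s-2})^{1/(s-2)}\le12\Big(\frac{3\mathrm e}2\Big)^{3/2}\frac{\Delta\sqrt k}{s}\le\frac{100\,\Delta\sqrt k}{s}.$$

Moreover,

$$b_K(y)=\max_{z,z'\in Z}\langle T^*y,z-z'\rangle\le2N\|T^*y\|_\infty.$$

Thus $T^*(\Omega\cap Y)$ contains a central $(s-2)$-dimensional section of a cube of side $1/N$. By Vaaler's theorem its volume is at least $N^{-(s-2)}$. The map $T^*$ multiplies $(s-2)$-dimensional volumes by at most $\sigma_1\cdots\sigma_{s-2}$, and $N\le2s$. The assertion follows. $\square$

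Part (b) requires a thick polytope with few facets and a small polar. We use the volume ratio theorem ([13]; [9], Chapter 6), which extends Kashin's splitting [8]:

*For each $a\ge1$ there is $c(a)$ with the following property. If an origin-symmetric convex body in a $d$-dimensional Euclidean space contains $B$ and has volume at most $a^d\omega_d$, then the space is the orthogonal sum of two subspaces whose intersections with the body lie in $c(a)B$.*

**Lemma 3.3** *Let $n=s-1$ and $1\le k\le s$. There is a polytope $P\subset\mathbb R^n$ with at most $n+k$ facets and $0\in\operatorname{int}P$ such that*

$$\frac{\|y\|}{c_2\sqrt s}\le b_P(y)\le\frac{c_2\|y\|}{\sqrt k}\quad(y\in\mathbb R^n),\qquad \operatorname{vol}P^\circ\le(48\mathrm e)^n.$$

**Proof:** Let $X=\mathbf1^\perp\subset\mathbb R^k$. For $k\ge2$, the $\ell_1$ unit ball has volume $2^k/k!$ and contains the double cone with apexes $\pm\mathbf1/k$ over its section by $X$. That section thus has volume at most $\sqrt k\,2^{k-1}/(k-1)!$.

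Since $\omega_{k-1}\ge(2/\sqrt k)^{k-1}$, the volume ratio theorem applies to $\{x\in X:\|x\|_1\le\sqrt k\}$ with $a=2\mathrm e$. It gives an orthogonal decomposition $X=X_1\oplus X_2$. For $k=1$, put $X_1=X_2=\{0\}$.

Set $Y_i=X_i+\mathbb R\mathbf1$. If $x=x_0+\tau\mathbf1$ with $x_0\in X_i$, then $k|\tau|\le\|x\|_1$ and $\|x_0\|_1\le2\|x\|_1$. Hence

$$\|x\|\le c_3\|x\|_1/\sqrt k\qquad(x\in Y_1\cup Y_2).\tag{3.2}$$

Let $N=n+\dim Y_2$. Then $k\le N\le n+k\le\min\{2s,3n\}$. Partition $\{1,\dots,N\}$ into $k$ non-empty blocks $I_j$ of size at most $2N/k$, and let $\Sigma:\mathbb R^N\to\mathbb R^k$ form the block sums. Put $p_l=1/(k|I_j|)$ for $l\in I_j$, so that $\Sigma p=\mathbf1/k$ and $p_l\ge1/(2N)$. Define

$$L=\Sigma^{-1}(X_1),\qquad P=\{x\in L:x+p\ge0\}.$$

We have $L^\perp=\Sigma^\top Y_2$ and $\dim L=n$. We identify $L$ isometrically with $\mathbb R^n$. The set $P$ has at most $N$ facets and contains $0$ in its interior.

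For $x\in P$, the vector $\Sigma(x+p)\in Y_1$ is non-negative with coordinate sum $1$. By (3.2),

$$\|x+p\|\le\|\Sigma(x+p)\|\le c_3/\sqrt k.$$

This proves the upper bound for $b_P$ with $c_2=2c_3$.

Let $\Pi$ be the orthogonal projection onto $L$. For $y\in L$, linear programming duality gives

$$h_P(y)=\min\{\langle p,a\rangle:a\ge0,\ \Pi a=-y\}.\tag{3.3}$$

Let $a,a'$ be optimal for $y,-y$. Then $a+a'=\Sigma^\top z$ for some $z\in Y_2$ with $z\ge0$, and $b_P(y)=\|z\|_1/k$. Using (3.2) again,

$$\|y\|\le\|a\|\le\|a+a'\|\le\sqrt{2N/k}\,\|z\|\le c_3\sqrt{2N}\,b_P(y)\le c_2\sqrt s\,b_P(y).$$

Finally, basic optimal solutions of (3.3) show that $P^\circ$ is covered by the simplices spanned by $0$ and $n$ of the $N$ points $-\Pi e_l/p_l$. These points have norm at most $2N$. Thus $\operatorname{vol}P^\circ\le2^N(2N)^n/n!\le(48\mathrm e)^n$. $\square$

**Proof of Theorem 3.1:** (a) By homogeneity, take $\xi=e\in S$. Put $\beta=b_K(e)\in[w,\Delta]$ and apply (2.1) to the even support function $h=b_K/2$. The integrand is non-negative. By convexity and sublinearity it is at least

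$$\frac{h(y+t_ye)+h(y-t_ye)-2h(y)}{t_y}\ge\beta-\frac{b_K(y)}{t_y}.\tag{3.4}$$

Choose a unit vector $f\perp e$, let $Y=\{e,f\}^\perp$ and $\Omega=\{b_K\le1\}$, and put

$$E=\operatorname{conv}\Big(\frac w2(\Omega\cap Y)\cup\Big\{\pm\frac{\beta}{2\Delta}f\Big\}\Big).$$

Every $y\in E$ satisfies $\|y\|\le1/2$ and $b_K(y)\le\beta/2$. On $E$, the right side of (3.4) is therefore at least $(1-1/\sqrt3)\beta\ge2\beta/5$. By Lemma 3.2, or directly if $s=2$,

$$\operatorname{vol}_{s-1}E\ge\frac{\beta}{(s-1)\Delta}\Big(\frac{\eta}{400\sqrt k}\Big)^{s-2}.$$

Consequently

$$H_K(e)\ge\frac{160\sqrt k}{s-1}\,\frac{\beta^2}{w}\Big(\frac{\eta}{400\sqrt k}\Big)^{s-1}\ge\frac{\beta^2}{w}\Big(\frac{\eta}{800\sqrt k}\Big)^{s-1}.$$

(b) Set $c_0=1/(4c_2^2)$ and suppose first that $\eta\le c_0\sqrt{k/s}$. Dilate the polytope of Lemma 3.3 by $\Delta\sqrt k/(2c_2)$. The result $P'$ has diameter at most $\Delta/2$ and thickness at least $2w$; in particular, $2w\le\Delta/2$.

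Let $K$ be the pyramid over $P'$ with apex $2we_s$. It has at most $s+k$ facets and diameter at most $\Delta$. It contains $P'$ and the segment $[0,2we_s]$, so

$$b_K(y,t)\ge2w\max\{\|y\|,|t|\}\ge w\|(y,t)\|.$$

Thus $K\in\mathcal K_{\overline m}(w,\Delta)$, and (2.4) gives

$$\lambda(K)\le2w\big(192\,\mathrm e\,c_2\,\eta/\sqrt k\big)^{s-1}.$$

Now suppose that $\eta>c_0\sqrt{k/s}$ and that the class is non-empty. Shrink a member until its thickness equals $w$. In a direction of minimal width, the integrand in (2.1) is at most $w$. Hence

$$\lambda(K)\le w\,\omega_{s-1}\le w\Big(\frac6{\sqrt s}\Big)^{s-1}\le w\Big(\frac{6\eta}{c_0\sqrt k}\Big)^{s-1}.$$

A sufficiently large $c_1$ covers both cases. $\square$

**Corollary 3.4** *There is an absolute constant $\eta_0>0$ with the following property. Let $\mu$ satisfy* (A3), *and let the open convex set $V$ contain an open ball of radius $R$. Then there are recourse data with at most $2s$ columns, satisfying* (A1), (A2)\* *and* (1.3) *with $w=\eta_0$ and $\Delta=1$, for which every modulus of $Q_\mu$ on $V$ is at most $2^{-s}/R$.*

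**Proof:** Take $\eta_0=\min\{c_0,1/(2c_1),1/2\}$. Theorem 3.1(b) with $k=s$ gives a polytope with $\lambda(K)\le(2\sqrt s)^{-(s-1)}$. Apply Theorem 2.7 and $\omega_s\ge(2/\sqrt s)^s$. $\square$

## 4 Directional Derivatives of Marginal Values

Let $\varphi(Q)$ and $\psi(Q)$ be the optimal value and the optimal set of (1.1) with $Q$ in place of $Q_\mu$. For a second measure $\nu$ satisfying (A3), put $v=Q_\nu-Q_\mu$. Then $Q_\mu+tv$ is the expected recourse function of the contamination $(1-t)\mu+t\nu$.

Theorem 3.6 and Remark 3.2 of [6] establish the existence of

$$\varphi''(Q_\mu;v)=\lim_{t\to0+}t^{-2}\big(\varphi(Q_\mu+tv)-\varphi(Q_\mu)-t\varphi'(Q_\mu;v)\big).$$

They assume that $g$ is convex quadratic, $C$ is polyhedral, and $\psi(Q_\mu)$ is non-empty and bounded. They also assume that $Q_\mu$ is strongly convex near $A(\psi(Q_\mu))=\{\chi_*\}$ and twice continuously differentiable at $\chi_*$. We determine how large this derivative can be. For $c>0$ put

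$$\Gamma(c)=\frac{w}{r\rho^{s-1}}\Big(\frac{c\sqrt k}{\eta}\Big)^{s-1}.$$

**Theorem 4.1** (a) *Assume* (A1), (A2)\*, (A3), (A4)\* *and* (1.3). *Let $\psi(Q_\mu)$ be non-empty and bounded, with $A(\psi(Q_\mu))=\{\chi_*\}\subset V$. For every $\nu$ satisfying* (A3), *all sufficiently small $t>0$ and all $x\in\psi(Q_\mu+tv)$,*

$$-\tfrac12\Gamma(800)\,t^2\le\varphi(Q_\mu+tv)-\varphi(Q_\mu)-t\,v(\chi_*)\le0,\qquad \|Ax-\chi_*\|\le\frac{2\Gamma(800)}{w}\,t.$$

(b) *Let $\mathcal K_{\overline m}(w,\Delta)\ne\emptyset$ and $r\rho^s\omega_s<1$. There is an instance of* (a) *with $g$ linear, $C=\mathbb R^s$, $A=I$ and $Q_\mu\in C^2(V)$ in which, for a suitable $\nu$, the solution $x(t)$ is unique for small $t$ and*

$$\varphi''(Q_\mu;v)\le-\Gamma(c_4),\qquad \lim_{t\to0+}\frac{\|x(t)-x(0)\|}{t}\ge\frac{\Gamma(c_4)}{w}.$$

**Proof:** (a) The perturbed objectives are convex for $0\le t\le1$ and converge locally uniformly as $t\to0$. Since $\psi(Q_\mu)$ is compact, their optimal sets are eventually non-empty and contained in any given neighbourhood of it. Thus $Ax\in V$ for small $t$.

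Put $K=M_D$, $\xi=Ax-\chi_*$, $\beta=b_K(\xi)$ and $\Gamma=\Gamma(800)$. Apply Proposition 2.2(a) on the segment from an unperturbed solution to $x$, and then Theorem 3.1(a). This gives

$$g(x)+Q_\mu(Ax)-\varphi(Q_\mu)\ge\tfrac12r\rho^{s-1}H_K(\xi)\ge\frac{\beta^2}{2\Gamma}.$$

For every $z$, the difference $\tilde Q(z-Ax)-\tilde Q(z-\chi_*)$ lies in $[-h_K(\xi),h_K(-\xi)]$, an interval of length $\beta$. Hence $v(Ax)-v(\chi_*)\ge-\beta$, and

$$0\ge\varphi(Q_\mu+tv)-\varphi(Q_\mu)-t\,v(\chi_*)\ge\frac{\beta^2}{2\Gamma}-t\beta\ge-\frac{\Gamma t^2}2.$$

The first inequality follows by inserting an unperturbed solution. The same chain gives $w\|\xi\|\le\beta\le2\Gamma t$.

(b) Take $K$ from Theorem 3.1(b) and $\mu$ from Proposition 2.2(b), with $\delta\le\rho$. Let $g(x)=-\langle\nabla Q_\mu(0),x\rangle$, so that $\psi(Q_\mu)=\{0\}$. The matrix $M=\nabla^2Q_\mu(0)$ is positive definite. Its least eigenvalue $\lambda_0$ satisfies

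$$\lambda_0\le r(2\rho)^{s-1}\lambda(K)\le\frac{w^2}{\Gamma(1/(2c_1))}.$$

Let $e$ be a unit eigenvector for $\lambda_0$. Since $b_K(e)\ge w$, there is a vertex $d$ of $K$ such that $p=-d-\nabla Q_\mu(0)$ satisfies $|\langle p,e\rangle|\ge w/2$.

Let $\nu$ be the unit mass at an interior point of the normal cone to $K$ at $d$. Near $0$, the function $Q_\nu$ is affine with gradient $-d$. The optimality condition there reads

$$(1-t)\big(\nabla Q_\mu(x)-\nabla Q_\mu(0)\big)+tp=0.$$

By the inverse function theorem and convexity, the unique solution for small $t$ is $x(t)=-tM^{-1}p+o(t)$. Taylor expansion yields

$$\varphi''(Q_\mu;v)=-\tfrac12\langle M^{-1}p,p\rangle\le-\frac{w^2}{8\lambda_0},\qquad \|M^{-1}p\|\ge\frac{w}{2\lambda_0}.$$

Both assertions follow with $c_4=1/(16c_1)$. $\square$

**Remark 4.2** For fixed $s,\overline m,r,\rho,\Delta$, the worst-case size of $\varphi''$ has exact order $w^{2-s}$ as $w\to0$, while the optimal modulus has order $w^s$. Thus for $s=2$ the derivative stays uniformly bounded as (A2)\* degenerates. For every $s\ge3$ it does not.
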